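# The complexity of monotone inclusions under a one-sided Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract** This article concerns the inclusion $0\in F(x)+B(x)$ in $\mathbb R^n$, where $B$ is maximal monotone and $F$ is continuous, $\mu$-strongly monotone and one-sided Lipschitz with constant $\kappa$. The ordinary Lipschitz constant of $F$ may be arbitrarily large or infinite. We count queries to $F$. Backward steps, which use a non-self-adjoint linear kernel, are exact and are not charged. Put $Q=\kappa/\mu$. After one random batch of $2n$ values of $F$, a splitting method reduces a given bound on the distance to the solution by the factor $\epsilon$ in $O(Q\ln(nQ/\epsilon)\ln(1/\epsilon))$ iterations, with high probability. For large $n$, $2\le Q\le n^{1/12}$ and $n^{-1/12}\le\epsilon\le1/100$, this number of rounds has the optimal order, even among randomized methods that obtain all derivatives at $\exp(n^{1/4})$ points per round. For differentiable $F$, fixed $Q\ge2$ and $\epsilon=1/10$, a randomized method needs only $O(n^{1/6}\ln^{2/3}n)$ values and Jacobians, whereas every deterministic method needs more than $(n-4)/3$. If the Jacobian is Lipschitz continuous, a deterministic version works in any Hilbert space with one Jacobian, whose Lipschitz constant enters only through a logarithm.

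**Keywords** Monotone inclusions · One-sided Lipschitz constant · Splitting method · Oracle complexity · Randomization

**Mathematics Subject Classification (2020)** 47H05 · 65K15 · 68Q25

## 1 Introduction

Let $\mathcal H$ denote a real Hilbert space. The problem studied here is
$$0\in F(x)+B(x),\tag{1}$$
where $B:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone and $F:\mathcal H\to\mathcal H$ is continuous, with
$$\mu\|x-y\|^2\le\langle x-y,F(x)-F(y)\rangle\le\kappa\|x-y\|^2,\qquad\forall x,y\in\mathcal H.\tag{2}$$
The number $\kappa>0$ is a *one-sided Lipschitz constant*. If $\mu>0$, then (1) has a unique solution $x^*$, and we put $Q:=\kappa/\mu$. A method is given $\mu$, $\kappa$, a point $x^0$ and a bound $R\ge\|x^0-x^*\|$. It seeks an *$\epsilon$-solution*, that is, a point within distance $\epsilon R$ of $x^*$.

One family of methods uses only values of $F$. It includes the projection-contraction methods [1, 2] and Tseng's splitting [3]. If $F$ is $\ell$-Lipschitz continuous, their standard bound is $O((\ell/\mu)\ln(1/\epsilon))$ iterations. For a gradient one may take $\ell=\kappa$, but in general (2) gives no bound on $\ell$. Adding a skew linear operator to $F$ changes neither $\mu$ nor $\kappa$. Moreover, $F(z)=z+iz\ln|z|$ on $\mathbb C$ satisfies (2) with $Q=3$ and is not Lipschitz continuous near zero.

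Another family uses Jacobians [4, 5]. It assumes that the Jacobian is Lipschitz continuous, and its bounds contain a power of that Lipschitz constant.

A further family starts from a given decomposition $F=L+C$, with $L$ linear monotone and $C$ inverse strongly monotone [6–8]. Its forward-backward step is
$$(J+B)(y^k)\ni(J-F)(x^k),$$
where the linear kernel $J$ need not be self-adjoint. Dong and Yu [8] note that every linear monotone $F$ decomposes in this way into its skew and self-adjoint parts. From numerical experience with linear problems, they recommend a steplength near $1/\kappa$. They point out that this rule lacks a general theory, and they leave the choice of $J$ open.

For linear $F$, one can put the skew part into $J$, after which only $Q$ matters. For nonlinear $F$, the skew part of the Jacobian changes with the point, and (2) does not mention it. We show that a single skew operator nevertheless suffices. For $0<\epsilon\le1/2$ and $s\ge2$, write
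$$\Gamma(s):=Q\ln(sQ/\epsilon)\ln(1/\epsilon).\tag{3}$$
The following results assume $\mu>0$ and count only queries to $F$.

* In $\mathbb R^n$, one batch of $2n$ values followed by $O(\Gamma(n))$ iterations gives an $\epsilon$-solution with high probability (Theorem 4.2(i)).
* For large $n$, $2\le Q\le n^{1/12}$ and $n^{-1/12}\le\epsilon\le1/100$, the optimal number of rounds, with between $2n$ and $\exp(n^{1/4})$ queries allowed per round, is $\Theta(Q\ln n\ln(1/\epsilon))$ (Theorem 6.1). In particular, the logarithm of the dimension cannot be removed.
* For differentiable $F$ on $\mathbb R^n$, $O(\Gamma(n)+n^{1/6}\Gamma(n)^{2/3})$ values and Jacobians suffice with high probability. Deterministic methods need more than $(n-4)/3$ queries already for $Q=2$ and $\epsilon=1/10$ (Theorems 4.2(ii) and 6.2).
* In any Hilbert space, if the Jacobian is $M$-Lipschitz continuous, one Jacobian and $O(\Gamma(2+MR/\kappa))$ values suffice (Theorem 4.2(iii)).

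The geometry behind these results goes back to John [9], who showed that maps of small strain are close to rigid motions. Kalton [10] proved that an $\varepsilon$-quasi-isometry of the unit ball of $\mathbb R^n$ is within $O(\varepsilon\ln n)$ of an isometry, and an example of Matoušková [11] shows that the logarithm is needed. The existence of a good skew operator is an infinitesimal form of Kalton's theorem, and we do not claim it as new. Our contributions are its recovery from few queries, the resulting complexity bounds, and the lower bounds.

Sect. 2 derives consequences of (2). Sect. 3 presents the method, and Sect. 4 proves the upper bounds. Sect. 5 makes comparisons with earlier work. Sect. 6 proves the lower bounds, and Sect. 7 lists remaining questions.

## 2 Preliminaries

This section shows that (2) forces a logarithmic regularity on $F$, and then recalls two probabilistic tools.

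For a bounded linear operator $L$, put $L^\pm:=(L\pm L^*)/2$. We call $L$ skew if $L^+=0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Constants hidden in $O(\cdot)$ are absolute. In $\mathbb R^n$ we assume $n\ge2$, and $g$ denotes a standard Gaussian vector.

**Definition 2.1** The class $\mathcal F(\mu,\kappa)$ consists of the continuous maps that satisfy (2). For $t>0$ and a unit vector $u$, the secant of $F$ is
$$s_F(x,t,u):=\frac{F(x+tu)-F(x)}{t}.$$

In $\mathbb R^n$, subtracting the inner products in (2) for $y=0$ and $y=e_i$ shows that each component of $F$ grows at most quadratically. Hence
$$F_\sigma(x):=\mathbb E F(x+\sigma g),\qquad\sigma>0,$$
is smooth, has derivatives of polynomial growth, and satisfies (2).

**Lemma 2.1** *Let $F\in\mathcal F(0,\kappa)$. Let $X$ be a random vector with mean $x$ that is either finitely valued or Gaussian in $\mathbb R^n$. Then*
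$$\|\mathbb EF(X)-F(x)\|\le2\kappa r,\qquad r:=(\mathbb E\|X-x\|^2)^{1/2}.$$

*Proof* For every $h$,
$$\begin{aligned}0&\le\mathbb E\langle x+h-X,F(x+h)-F(X)\rangle\\&=\langle h,F(x+h)-F(x)\rangle-\langle h,\mathbb EF(X)-F(x)\rangle+\mathbb E\langle X-x,F(X)-F(x)\rangle.\end{aligned}$$
Thus $\langle h,\mathbb EF(X)-F(x)\rangle\le\kappa\|h\|^2+\kappa r^2$. If $r>0$, maximize over $\|h\|=r$. The case $r=0$ is trivial. □

**Lemma 2.2** *Let $F\in\mathcal F(0,\kappa)$, $0<t\le T$, $\|x-x'\|\le T$ and $\|u\|=1$. Then*
$$\|s_F(x,t,u)-s_F(x',T,u)\|\le\kappa\bigl(10+2\log_2(T/t)\bigr).$$

*Proof* Let $\tau>0$ and $\theta\in[1/2,1]$. Apply Lemma 2.1 to the vector that equals $x+\tau u$ with probability $\theta$ and $x$ otherwise. Dividing by $\theta\tau$ gives
$$\|s_F(x,\tau,u)-s_F(x,\theta\tau,u)\|\le2\kappa\sqrt{(1-\theta)/\theta}\le2\kappa.$$
At most $1+\log_2(T/t)$ such steps lead from $T$ to $t$.

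Next, the pairs $\{x+Tu,x'\}$ and $\{x'+Tu,x\}$ have a common midpoint, and all four points are within $T$ of it. By Lemma 2.1, the averages of $F$ over the two pairs differ by at most $4\kappa T$. Therefore $\|s_F(x,T,u)-s_F(x',T,u)\|\le8\kappa$. Adding the estimates proves the claim. □

**Lemma 2.3** *Let $F\in\mathcal F(0,\kappa)$ on $\mathbb R^n$, $0<\sigma\le T$, $\|x-x'\|\le T$ and $\|u\|=1$. Then*
$$\|F_\sigma(x)-F(x)\|\le2\kappa\sigma\sqrt n,\tag{4}$$
$$\|DF_\sigma(x)u-s_{F_\sigma}(x',T,u)\|\le\kappa\bigl(11+2\log_2(T/\sigma)\bigr),\tag{5}$$
$$\|DF_\sigma(x)-DF_\sigma(x')\|\le\kappa\bigl(22+4\log_2(T/\sigma)\bigr).\tag{6}$$

*Proof* Lemma 2.1 gives (4). Put $\Sigma_\sigma:=(DF_\sigma)^+$, so that $0\preceq\Sigma_\sigma\preceq\kappa I$. If $t,\tau>0$ and $t^2+\tau^2=\sigma^2$, then $\Sigma_\sigma(x)=\mathbb E\Sigma_t(x+\tau g)$. For a unit vector $w$, differentiation of the Gaussian density yields
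$$\partial_w\Sigma_\sigma(x)=\tau^{-1}\mathbb E\bigl[\langle g,w\rangle\bigl(\Sigma_t(x+\tau g)-\tfrac\kappa2I\bigr)\bigr].$$
Letting $t\to0$, we obtain $\|\partial_w\Sigma_\sigma\|\le\kappa/(2\sigma)$. Symmetry of second derivatives gives the classical identity
$$\langle u,D^2F_\sigma[v,w]\rangle=\langle u,(\partial_w\Sigma_\sigma)v\rangle+\langle u,(\partial_v\Sigma_\sigma)w\rangle-\langle v,(\partial_u\Sigma_\sigma)w\rangle.$$
Hence $\|D^2F_\sigma\|\le3\kappa/(2\sigma)$, and Taylor's formula gives $\|DF_\sigma(x)u-s_{F_\sigma}(x,\sigma,u)\|\le\kappa$. Lemma 2.2, applied to $F_\sigma$, now implies (5). Using (5) for the pairs $(x,x')$ and $(x',x')$ gives (6). □

The next two results are quoted from the literature.

**Proposition 2.1** ([12, Theorem 5.2.7]) *There is an absolute constant $c_0>0$ with the following property. If $U$ is uniformly distributed on $SO(n)$ and $\phi:SO(n)\to\mathbb R$ is $a$-Lipschitz for the Frobenius norm, then*
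$$\mathbb P\bigl(|\phi(U)-\mathbb E\phi(U)|>ta\bigr)\le2e^{-c_0nt^2},\qquad t>0.$$

**Proposition 2.2** (Minsker [13, Theorem 3.1]) *Let $Y$ be a random Hermitian $n\times n$ matrix with $\|\mathbb EY^2\|\le w$, where $w$ is known, and let $p\in(0,1)$. From $N$ independent copies one can compute a matrix that is within $\sqrt{2w\ln(2n/p)/N}$ of $\mathbb EY$ in operator norm, with probability at least $1-p$.*

We need a version in which only the centered second moment is bounded. Iterated recentering of this kind also appears in [13].

**Lemma 2.4** *Let $Z$ be a random real skew $n\times n$ matrix with mean $\bar Z$. Suppose that $\|\mathbb E(Z-\bar Z)^T(Z-\bar Z)\|\le v$, where $v$ is known. From $N+O(\ln^2n)$ independent copies one can compute a skew $K$ such that $\|K-\bar Z\|=O(\sqrt{v\ln n/N})$ with probability at least $1-1/n$.*

*Proof* Proposition 2.2 applies to real skew matrices after multiplication by the imaginary unit. Taking the real skew part of the resulting estimate does not increase its error.

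Put $j:=\lceil\log_2(2n^2)\rceil$ and $p:=1/(2n(j+1))$. We construct $K_0,\dots,K_j$ with
$$\|K_i-\bar Z\|^2\le v(1+2^{j-i}).$$
Let $K_0$ be one copy of $Z$. Since $\mathbb E\|K_0-\bar Z\|_{\rm F}^2\le nv$, its bound fails with probability at most $1/(2n)$.

If the bound holds for $K_i$, then the second moment of $Z-K_i$ has norm at most $v(2+2^{j-i})$. Estimate the mean of $Z-K_i$ from $\lceil4\ln(2n/p)\rceil$ new copies and add $K_i$. The result $K_{i+1}$ satisfies its bound except with probability $p$. Finally, repeat this step from $K_j$ with $N$ copies and $w=3v$. The total failure probability is at most $1/n$. □

## 3 Method

The method has two ingredients: an iteration with the kernel $J=\lambda I+K$, and a rule for choosing the skew operator $K$. From now on, $T:=3R$.

**Algorithm 3.1**

**Step 0.** Take $x^0$, $R$ and $\epsilon\in(0,1/2]$. Select a bounded skew operator $K$ and a number $\lambda>\kappa$. Put $J:=\lambda I+K$ and $k:=0$.

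**Step 1** (Forward-backward step). Solve
$$(J+B)(y^k)\ni(J-F)(x^k),\tag{7}$$
and form
$$d^k:=J(x^k-y^k)-F(x^k)+F(y^k).\tag{8}$$
If $\|d^k\|\le\mu\epsilon R$, return $y^k$.

**Step 2** (Descent step). Put
$$\gamma_k:=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\qquad x^{k+1}:=x^k-\gamma_kd^k.\tag{9}$$
Increase $k$ by one and repeat from Step 1.

We analyze three rules for $K$.

**Rule A** (Values, in $\mathbb R^n$). Draw $U$ uniformly from $SO(n)$, with columns $u_1,\dots,u_n$. Put $K:=\hat L^-$, where
$$\hat L:=\sum_{i=1}^n\frac{F(x^0+Tu_i)-F(x^0-Tu_i)}{2T}\,u_i^T.$$

**Rule B** (Random Jacobians, in $\mathbb R^n$). Fix $N\ge1$. Apply Lemma 2.4 to $Z:=DF(x^0+(T/n)g)^-$, with the bound $v$ from Lemma 4.2 below.

**Rule C** (One Jacobian, in $\mathcal H$). Put $K:=DF(x^0)^-$.

*Remark 3.1* The operator $J+B$ is maximal monotone and $\lambda$-strongly monotone, so (7) has exactly one solution. As in [8], we assume that this step is carried out exactly. It requires no query beyond $F(x^k)$, so an iteration uses two values of $F$. For $B=0$ in $\mathbb R^n$, one factorization of $J$ serves the entire run. For general $B$, the step can cost more than an ordinary resolvent, and that cost is not included in our bounds.

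*Remark 3.2* In each rule, the query points are fixed before any answer is known. They therefore form a single parallel round.

## 4 Convergence Properties

We first express the rate in terms of one number attached to $K$, and then estimate this number for each rule.

**Assumption 4.1** (i) $F\in\mathcal F(\mu,\kappa)$ with $\mu>0$. (ii) $B$ is maximal monotone. (iii) $\|x^0-x^*\|\le R$.

The *defect* of $K$ is
$$\Delta(K):=\sup_{\|u\|=1}\|s_F(x^0,T,u)-Ku\|.$$

**Lemma 4.1** *Let Assumption 4.1 hold, and let*
$$\lambda\ge2\Delta(K)+\kappa\bigl(32+4\log_2(Q/\epsilon)\bigr).\tag{10}$$
*Every iterate of Algorithm 3.1 satisfies*
$$\|x^k-x^*\|\le Re^{-\mu k/(16\lambda)}.\tag{11}$$
*The algorithm stops at some $k\le1+(16\lambda/\mu)\ln(8\lambda/(\mu\epsilon))$ and returns an $\epsilon$-solution.*

*Proof* By (7) and (8), $d^k\in(F+B)(y^k)$. Hence
$$\langle y^k-x^*,d^k\rangle\ge\mu\|y^k-x^*\|^2,$$
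which shows that a returned point is an $\epsilon$-solution.

Put $e^k:=x^k-y^k$. Since $K$ is skew, (2) gives
$$\langle e^k,d^k\rangle\ge(\lambda-\kappa)\|e^k\|^2\ge\tfrac\lambda2\|e^k\|^2.$$
Whenever Step 2 is performed, it follows that
$$\begin{aligned}\|x^{k+1}-x^*\|^2&=\|x^k-x^*\|^2-\gamma_k\langle e^k,d^k\rangle-2\gamma_k\langle y^k-x^*,d^k\rangle\\&\le\|x^k-x^*\|^2-\gamma_k\bigl(\tfrac\lambda2\|e^k\|^2+2\mu\|y^k-x^*\|^2\bigr).\end{aligned}\tag{12}$$
In particular, $\|x^k-x^*\|\le R$ and $\|x^k-x^0\|\le2R$.

Let $G:=F-K$. If $\|x-x^0\|\le T$ and $0<t:=\|z-x\|\le T$, then Lemma 2.2 gives
$$\|G(z)-G(x)\|\le\varpi(t):=t\bigl(\Delta(K)+10\kappa+2\kappa\log_2(T/t)\bigr).\tag{13}$$
On $(0,T]$, the function $\varpi$ increases and $\varpi(t)/t$ decreases. Put $t_0:=\mu\epsilon R/(2\lambda)$, so that $T/t_0=6(\lambda/\kappa)(Q/\epsilon)$. Since $\lambda\ge16\kappa$, we have $2\kappa\log_2(\lambda/\kappa)\le\lambda/2$. Together with (10), this gives $\varpi(t_0)\le\lambda t_0$. Thus, for the same $x$ and $z$,
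$$\|G(z)-G(x)\|\le\lambda\max\{\|z-x\|,t_0\}.\tag{14}$$

We have $(J+B)(y^k)\ni\lambda x^k-G(x^k)$ and $(J+B)(x^*)\ni\lambda x^*-G(x^*)$. Strong monotonicity of $J+B$ and (14) imply $\|y^k-x^*\|\le2R$. Hence $\|e^k\|\le T$, and (14) applies to $x^k$ and $y^k$. Because $d^k=\lambda e^k-G(x^k)+G(y^k)$,
$$\|d^k\|\le2\lambda\max\{\|e^k\|,t_0\}.$$

If the algorithm does not stop at index $k$, then $\|d^k\|>2\lambda t_0$. Consequently $\|e^k\|>t_0$, $\|d^k\|\le2\lambda\|e^k\|$ and $\gamma_k\ge1/(8\lambda)$. The last bracket in (12) is at least $\mu\|x^k-x^*\|^2$. Therefore
$$\|x^{k+1}-x^*\|^2\le\Bigl(1-\frac\mu{8\lambda}\Bigr)\|x^k-x^*\|^2,$$
which proves (11). At such an index, (12) also gives $t_0<\|e^k\|\le4\|x^k-x^*\|$. With (11), this yields $k<(16\lambda/\mu)\ln(4R/t_0)$ and proves the stopping bound. □

Rule B requires a variance estimate. Gaussian Korn inequalities [14] control the skew part of a Jacobian in the Frobenius norm, which gives a variance of order $n\kappa^2$. In the operator norm, the factor $n$ can be lowered to $\sqrt n\ln n$.

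**Lemma 4.2** *Let $F\in\mathcal F(0,\kappa)$ be differentiable on $\mathbb R^n$, and let $\sigma>0$. Then $Z:=DF(x^0+\sigma g)^-$ has mean $\bar Z=DF_\sigma(x^0)^-$, and*
$$\|\mathbb E(Z-\bar Z)^T(Z-\bar Z)\|=O(\kappa^2\sqrt n\ln n).$$

*Proof* Replacing $F$ by $z\mapsto F(x^0+\sigma z)/\sigma$, we may take $x^0=0$ and $\sigma=1$. Suppose first that $F$ is smooth, with derivatives of polynomial growth. Inside expectations, functions are evaluated at $g$. Put
$$G(z):=F(z)-\mathbb EF-(\mathbb EDF)z,\qquad\Sigma:=(DG)^+,\qquad A:=(DG)^-.$$
Then $\|\Sigma\|\le\kappa$ and $A(g)=Z-\bar Z$. We must bound $\mathbb E\|Au\|^2$ for a unit vector $u$.

Let $\varphi:=\langle u,G\rangle$. Since $\mathbb EG=0$ and $\mathbb E[Gg^T]=\mathbb EDG=0$, the function $\varphi$ is the error of the best affine mean-square approximation of $\langle u,F\rangle$. Take $s:=n^{-1/2}$. By (4), $F$ differs from $F_s$ by at most $2\kappa$. Apply the Gaussian Poincaré inequality to $\langle u,F_s(z)-DF_s(0)z\rangle$, and use (6) with $s+\|g\|$ in place of $T$. This gives
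$$\begin{aligned}(\mathbb E\varphi^2)^{1/2}&\le2\kappa+\bigl(\mathbb E\|DF_s(g)-DF_s(0)\|^2\bigr)^{1/2}\\&\le\kappa\bigl(24+4\log_2(1+n)\bigr).\end{aligned}\tag{15}$$
The last step uses $\mathbb E\|g\|/s\le n$ and the concavity of $r\mapsto(22+4\log_2(1+r))^2$ on $[0,\infty)$.

For a vector field $V$, let $\mathcal DV(z):=\langle z,V(z)\rangle-\operatorname{div}V(z)$. Integration by parts gives $\mathbb E[f\,\mathcal DV]=\mathbb E\langle\nabla f,V\rangle$. Also, $\partial_j\mathcal DV=V_j+\mathcal D(\partial_jV)$. These two facts imply
$$\mathbb E[\mathcal DV\,\mathcal DW]=\mathbb E\langle V,W\rangle+\mathbb E\operatorname{tr}(DV\,DW).\tag{16}$$
Taking $V=W=G$ and using the Poincaré inequality $\mathbb E\|G\|^2\le\mathbb E\|\Sigma\|_{\rm F}^2+\mathbb E\|A\|_{\rm F}^2$, we find
$$\mathbb E(\mathcal DG)^2=\mathbb E\|G\|^2+\mathbb E\|\Sigma\|_{\rm F}^2-\mathbb E\|A\|_{\rm F}^2\le2n\kappa^2.$$
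Now let $W:=\varphi u$, so that $DW=uu^TDG$, and put $p^2:=\mathbb E\varphi^2+\kappa^2$. Two more uses of (16) give
$$\mathbb E(\mathcal DW)^2=\mathbb E\varphi^2+\mathbb E\langle u,\Sigma u\rangle^2\le p^2,$$
$$\mathbb E[\mathcal DG\,\mathcal DW]=\mathbb E\varphi^2+\mathbb E\|\Sigma u\|^2-\mathbb E\|Au\|^2.$$
By the Cauchy–Schwarz inequality and (15),
$$\mathbb E\|Au\|^2\le p^2+\sqrt{2n}\,\kappa p=O(\kappa^2\sqrt n\ln n).$$

For merely differentiable $F$, apply this estimate to $F_t$ and let $t\to0$. Differentiability, quadratic growth and dominated convergence give, at every $x$,
$$DF_t(x)=t^{-1}\mathbb E[(F(x+tg)-F(x))g^T]\to DF(x).$$
Moreover, $\mathbb EDF_t(g)=DF_{\sqrt{1+t^2}}(0)\to DF_1(0)$. The matrices $DF_t(g)$ are bounded in mean square as $t\to0$, hence uniformly integrable. This identifies the mean, and Fatou's lemma gives the variance bound. □

**Theorem 4.1** *Let $F\in\mathcal F(0,\kappa)$.*

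*(i) In $\mathbb R^n$, Rule A gives $\Delta(K)=O(\kappa\ln n)$ with probability at least $1-e^{-n}$.*

*(ii) If $F$ is differentiable on $\mathbb R^n$, Rule B gives $\Delta(K)=O(\kappa(1+n^{1/4}N^{-1/2})\ln n)$ with probability at least $1-1/n$.*

*(iii) If $DF$ is $M$-Lipschitz continuous on $\mathcal H$, Rule C gives $\Delta(K)\le\kappa(12+2\log_2(1+MT/\kappa))$.*

*Proof* For (i) and (ii), put $\sigma:=T/n$ and $L:=DF_\sigma(x^0)$. By (4), secants of length $T$ for $F$ and $F_\sigma$ differ by at most $4\kappa$. Using (5) and $\|L^+\|\le\kappa$, we get
$$\Delta(K)\le\kappa(16+2\log_2n)+\|K-L^-\|.\tag{17}$$
Part (ii) follows from (17) and Lemmas 2.4 and 4.2.

For (i), define
$$h(u):=\frac{F_\sigma(x^0+Tu)-F_\sigma(x^0-Tu)}{2T}-Lu.$$
This map is odd. By (6), it is Lipschitz on the unit ball with constant $a:=\kappa(22+4\log_2n)$. Let $Y(U)$ be the matrix with columns $h(u_i)$. By (4), each column of $(\hat L-L)U-Y(U)$ has norm at most $2\kappa/\sqrt n$. Hence
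$$\|K-L^-\|\le\|\hat L-L\|\le\|Y(U)\|+2\kappa.$$
For fixed unit vectors $v$ and $w$, the function
$$U\mapsto\langle v,Y(U)w\rangle=\sum_iw_i\langle v,h(u_i)\rangle$$
is $a$-Lipschitz for the Frobenius norm. Its mean is zero, because each $u_i$ is uniform on the sphere and $h$ is odd.

The sphere has a $1/4$-net of at most $9^n$ points, and $\|Y(U)\|$ is at most twice the maximum of this function over pairs from the net [12, Sect. 4.4]. Apply Proposition 2.1 with $t^2=6/c_0$. Then $\|Y(U)\|\le2ta$, except with probability $2\cdot81^ne^{-6n}\le e^{-n}$. Now (17) proves (i).

For (iii), take $t:=T/(1+MT/\kappa)$. Taylor's formula gives $\|s_F(x^0,t,u)-DF(x^0)u\|\le\kappa/2$. Combine this with Lemma 2.2 and $\|DF(x^0)^+\|\le\kappa$. □

**Theorem 4.2** *Let Assumption 4.1 hold and let $0<\epsilon\le1/2$. Choose $\lambda$ by equality in (10), with $\Delta(K)$ replaced by its bound from Theorem 4.1. Run Algorithm 3.1 for at most $\lceil(16\lambda/\mu)\ln(1/\epsilon)\rceil$ iterations, and return the last $x^k$ if it has not stopped.*

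*(i) In $\mathbb R^n$, with Rule A, the method uses one batch of $2n$ values and $O(\Gamma(n))$ further values. It returns an $\epsilon$-solution with probability at least $1-e^{-n}$.*

*(ii) Let $F$ be differentiable on $\mathbb R^n$. With Rule B and $N=\lceil n^{1/6}\Gamma(n)^{2/3}\rceil$, the method uses*
$$O\bigl(\Gamma(n)+n^{1/6}\Gamma(n)^{2/3}\bigr)$$
*values and Jacobians in total. It returns an $\epsilon$-solution with probability at least $1-1/n$.*

*(iii) Let $DF$ be $M$-Lipschitz continuous on $\mathcal H$. With Rule C, the method returns an $\epsilon$-solution using one Jacobian and $O(\Gamma(2+MR/\kappa))$ values.*

*Proof* Whenever the bound on the defect holds, Lemma 4.1 shows that the output is an $\epsilon$-solution. Substituting $\lambda$ into the iteration limit gives (i) and (iii). In (ii), the number of queries is
$$N+O(\ln^2n)+O\bigl(\Gamma(n)(1+n^{1/4}N^{-1/2})\bigr),$$
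which has the stated order for the chosen $N$. □

Without strong monotonicity, the method yields a bound on the residual.

**Corollary 4.1** *Let $F\in\mathcal F(0,\kappa)$ on $\mathbb R^n$, let $B$ be maximal monotone, and suppose that (1) has a solution within distance $R$ of $x^0$. For $0<\epsilon\le1/2$, one batch of $2n$ values and $O(\epsilon^{-1}\ln^2(n/\epsilon))$ iterations give $y$ and $r\in(F+B)(y)$ with $\|r\|\le\epsilon\kappa R$, with probability at least $1-e^{-n}$.*

*Proof* Put $\mu:=\epsilon\kappa/2$ and replace $F$ by $F+\mu(\cdot-x^0)\in\mathcal F(\mu,2\kappa)$. The new solution $x_\mu$ satisfies $\langle x^0-x_\mu,x_\mu-x^*\rangle\ge0$ for each solution $x^*$ of (1). Hence $\|x_\mu-x^0\|\le R$.

Run Algorithm 3.1 with Rule A and accuracy $1/2$ until it stops. Lemma 4.1 and Theorem 4.1(i) give the iteration bound. At the last index, $\|d^k\|\le\mu R/2$ and $\|y^k-x^0\|\le3R/2$. Take $y:=y^k$ and $r:=d^k-\mu(y^k-x^0)$. □

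*Remark 4.1* By (13) and Theorem 4.1(i), on a ball of diameter $T$ in $\mathbb R^n$ every $F\in\mathcal F(0,\kappa)$ can be written as $K+G$. Here $K$ is skew and $G$ is monotone, with modulus of continuity $O(\kappa t\ln(nT/t))$. This is a nonlinear counterpart of the splitting of a linear operator into its skew and self-adjoint parts.

## 5 Relations to other methods

We compare the results with earlier work in four settings.

### 5.1 Case 1

For affine $F$, the steps (7)–(9) are an instance of the method in [8, Remark 3.4]. For nonlinear $F$, they belong to the frameworks of Giselsson [15] and of Bùi and Combettes [16]. Thus the iteration itself is known, and what is new is the choice of kernel with its complexity guarantee. With Rule A, the steplength $1/\lambda$ is within a logarithmic factor of the value $1/\kappa$ recommended in [8].

### 5.2 Case 2

If $F$ is $\ell$-Lipschitz continuous, Theorem 4.2(i) replaces $\ell$ by $\kappa\ln(nQ/\epsilon)$ in the iteration count. The price is the initial batch and the non-self-adjoint backward step. Recent work studies acceleration through a decomposition into a gradient and a monotone remainder [17], and complexity under $(L_0,L_1)$-Lipschitz conditions [18]. Theorem 4.2(i) needs neither a given decomposition nor a bound on the norm of the increments of $F$.

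### 5.3 Case 3

If $DF$ is $M$-Lipschitz continuous, the methods of [4, 5] need no bound on $\kappa$, but their estimates are polynomial in $M$. Theorem 4.2(iii) is stronger when $Q$ is moderate and $M$ is large.

For convex minimization with Lipschitz continuous higher derivatives in high dimension, randomization saves at most logarithmic factors [19]. Theorems 4.2(ii) and 6.2 show that under (2) it saves a power of the dimension.

### 5.4 Case 4

Let $f(p,q)$ be continuously differentiable. Suppose that all the functions $f(\cdot,q)$ and $-f(p,\cdot)$ are $\mu$-strongly convex with $\kappa$-Lipschitz gradients, and put $F:=(\nabla_pf,-\nabla_qf)$.

For $x=(p,q)$ and $y=(p',q')$, the inner product in (2) is a sum of four Bregman distances, one each for $f(\cdot,q)$, $f(\cdot,q')$, $-f(p,\cdot)$ and $-f(p',\cdot)$. Hence $F\in\mathcal F(\mu,\kappa)$, and Theorem 4.2(i) applies with no bound on the coupling between $p$ and $q$.

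The known first-order upper and lower bounds [20, 21] grow with the coupling constant. There is no conflict, since those lower bounds concern methods that make fewer gradient queries than there are variables.

## 6 Worst-case test problems

This section proves the lower bounds. We take $B=0$, $x^0=0$ and $R=1$. A query at $x$ returns $F(x)$ and all derivatives of $F$ at $x$. A round consists of queries chosen from the answers of earlier rounds, and all other computation is free.

The construction uses a logarithmic spiral, a device familiar from the rigidity literature [9, 11]. We combine it with resisting oracles [22] and randomly rotated chains [23, 24]. The first lemma shows that an arbitrarily strong rotation can be switched off near the origin while the one-sided constant stays bounded. For $p=(p_1,p_2)$, write $p^\perp:=(p_2,-p_1)$.

**Lemma 6.1** *Let $\delta>0$, $\Lambda\ge1$ and $\eta:=2\delta e^\Lambda$. There is a smooth $\Phi\in\mathcal F(0,16)$ on $\mathbb R^2$ that vanishes for $\|p\|\le\delta$ and satisfies, for all $p$,*
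$$\|\Phi(p)-\Lambda p^\perp\|\le4\Lambda\eta,\qquad\|\Phi(p)-D\Phi(p)p\|\le17\eta,\qquad\|D^2\Phi(p)\|=O(1/\delta).$$

*Proof* Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. With $r:=\|p\|$, put
$$a(r):=\Lambda\,\psi\Bigl(\frac1\Lambda\ln\frac r{2\delta}\Bigr),\qquad b(r):=\frac{3r\,\psi(r/\delta-1)}{\sqrt{1+r^2/\eta^2}},\qquad\Phi(p):=a(r)p^\perp+\frac{b(r)}rp,$$
and $\Phi(0):=0$. Everywhere,
$$0\le ra'\le2,\qquad0\le b\le3\min\{r,\eta\},\qquad0\le rb'\le15\min\{r,\eta\}.$$
Outside $[2\delta,\eta]$ we have $a'=0$. On that interval, $b'\ge1$ and $b/r\ge1$.

If $h$ has coordinates $h_1,h_2$ in the basis $p/r,\,p^\perp/r$, then
$$\langle h,D\Phi(p)h\rangle=b'h_1^2+(b/r)h_2^2+ra'h_1h_2\in[0,16\|h\|^2].$$
Thus $\Phi\in\mathcal F(0,16)$. The first estimate holds because $a=\Lambda$ for $r\ge\eta$. The second follows from
$$\Phi(p)-D\Phi(p)p=-ra'p^\perp+(b-rb')p/r.$$
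Finally, for $j=1,2$ the $j$th derivatives of $a$ and $b/r$ are $O(r^{-j})$. Hence $\|D^2\Phi\|=O(1/r)$, and $\Phi$ vanishes for $r\le\delta$. □

Let $v_0,\dots,v_m$ be orthonormal in $\mathbb R^n$, and let $V_t$ be the matrix with columns $v_{t-1},v_t$. Put $w(x):=\sqrt{1+\|x\|^2}$. For $0\le i\le m$, define
$$F^{[i]}(x):=\frac{5\mu}4x-\beta v_0+\frac\kappa{128}\,w(x)\sum_{t=1}^iV_t\,\Phi\Bigl(\frac{V_t^Tx}{w(x)}\Bigr),\tag{18}$$
where $\beta$ is chosen below. The test operator is $F:=F^{[m]}$. Since $\Phi$ vanishes on the disc of radius $\delta$,
$$|\langle v_t,x\rangle|\le\tfrac\delta2\|x\|\ \text{ for all }t\ge i\quad\Longrightarrow\quad F=F^{[i]}\text{ near }x.\tag{19}$$

**Lemma 6.2** *Let $Q\ge2$, $m\equiv2\pmod4$ and $\xi:=Q\Lambda\eta\sqrt m\le1$. There is a number $\beta$, independent of the vectors $v_t$, for which the following holds. The map $F$ is smooth, belongs to $\mathcal F(\mu,\kappa)$, and has $\|D^2F\|=O(\kappa m/\delta)$. Its zero satisfies $\|x^*\|\le1$. For every integer $0\le k\le m/2$ and every $\hat x$,*
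$$\|\hat x-x^*\|\ge\frac18\exp\Bigl(-\frac{80(k+2)}{Q\Lambda}\Bigr)-\frac\xi{20}-\Bigl(\sum_{t>k}\langle v_t,\hat x\rangle^2\Bigr)^{1/2}.\tag{20}$$

*Proof* We have $\sum_t\|V_t^Th\|^2\le2\|h\|^2$, and therefore $\|\sum_tV_tq_t\|\le\sqrt{2m}\max_t\|q_t\|$. With $p_t:=V_t^Tx/w(x)$,
$$DF(x)=\frac{5\mu}4I+\frac\kappa{128}\sum_tV_tD\Phi(p_t)V_t^T+\frac\kappa{128}\Bigl(\sum_tV_t\bigl(\Phi(p_t)-D\Phi(p_t)p_t\bigr)\Bigr)\nabla w^T.$$
On unit vectors, the quadratic form of the second term lies in $[0,\kappa/4]$. The third term has norm at most $17\sqrt{2m}\,\kappa\eta/128\le\mu/4$. Hence
$$\mu I\preceq DF(x)^+\preceq(3\mu/2+\kappa/4)I\preceq\kappa I.$$

On the unit disc, $\Phi$ and its first two derivatives are $O(1/\delta)$. The first and second derivatives of $\nabla w=x/w$ are $O(1/w)$ and $O(1/w^2)$. The chain rule now gives $\|D^2F\|=O(\kappa m/\delta)$.

To locate the zero, put $\nu:=5\mu/4$ and $\omega:=\kappa\Lambda/128$. Let $\rho\in(0,1)$ solve $1/\rho-\rho=\nu/\omega$. Then
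$$\rho\ge e^{-\nu/(2\omega)}=e^{-80/(Q\Lambda)}.$$
The numbers $z_t:=\rho^t+(-1)^t\rho^{2m+2-t}$ satisfy $z_{m+1}=0$ and
$$\nu z_t+\omega(z_{t+1}-z_{t-1})=0,\qquad1\le t\le m.$$
Write $z:=(z_0,\dots,z_m)$ and set
$$\bar x:=\frac1{2\|z\|}\sum_{t=0}^mz_tv_t,\qquad\beta:=\frac{\nu z_0+\omega z_1}{2\|z\|}.$$
Then $\|\bar x\|=1/2$, and $\bar x$ would be a zero of $F$ if $\Phi(p)$ were replaced by $\Lambda p^\perp$. By Lemma 6.1,
$$\|F(\bar x)\|\le\frac\kappa{128}\cdot\frac{\sqrt5}2\cdot\sqrt{2m}\cdot4\Lambda\eta\le\frac{\mu\xi}{20}.$$
Strong monotonicity gives $\|x^*-\bar x\|\le\xi/20$, and so $\|x^*\|\le1$.

Finally, write $m=4j-2$ and $S:=\sum_{i=0}^{j-1}\rho^{4i}$. Since $0\le z_t\le2\rho^t$, we have $\|z\|^2\le16S$. For even $t$, we have $z_t\ge\rho^t$. The first even index above $k$ is at most $\min\{k+2,2j\}$, so it and the next $j-1$ even indices do not exceed $m$. Thus
$$\sum_{t>k}z_t^2\ge\rho^{2(k+2)}S.$$
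The projection of $\bar x$ onto the span of $v_{k+1},\dots,v_m$ therefore has norm at least $\rho^{k+2}/8$. The triangle inequality gives (20). □

**Theorem 6.1** *There is an absolute $n_0$ with the following property. Let $n\ge n_0$, $2\le Q\le n^{1/12}$ and $n^{-1/12}\le\epsilon\le1/100$. Consider a randomized method that uses*
$$k\le\frac{Q\ln n\,\ln(1/\epsilon)}{2000}$$
*rounds of at most $\exp(n^{1/4})$ queries each. There is a smooth $F\in\mathcal F(\mu,\kappa)$ on $\mathbb R^n$, with $\|x^*\|\le1$ and $\|D^2F\|\le\kappa n$, on which the method returns an $\epsilon$-solution with probability at most $\exp(-n^{1/4})$.*

*Proof* Take $\delta:=n^{-1/3}$ and $\Lambda:=(\ln n)/12$, so that $\eta=2n^{-1/4}$. Choose $m\equiv2\pmod4$ with $n^{1/10}\le m<n^{1/10}+4$. Uniformly in the allowed parameters,
$$\xi/\epsilon=O(n^{-1/30}\ln n),\qquad\delta\sqrt m/\epsilon=O(n^{-1/5}).$$
For large $n$, Lemma 6.2 therefore applies, $\|D^2F\|\le\kappa n$, and
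$$k\le m/2,\qquad\xi/20+\delta\sqrt m\le\epsilon/10,\qquad e^{-160/(Q\Lambda)}\ge0.9.$$

Fix the random seed of the method, and draw the orthonormal system $v_0,\dots,v_m$ uniformly. Consider an auxiliary run in which round $i$ is answered with $F^{[i]}$. Regard its output $\hat x$ as a query of round $k+1$.

In this run, a query $x$ of round $i$ depends only on $v_0,\dots,v_{i-1}$. Conditional on these vectors, each $v_t$ with $t\ge i$ is uniform on the unit sphere of a subspace of dimension $n-i\ge n/2$. The standard bound for spherical caps gives
$$\mathbb P\bigl(|\langle v_t,x\rangle|>\tfrac\delta2\|x\|\bigr)\le2e^{-n\delta^2/16}.$$
For large $n$, the probability that any such event occurs is at most
$$2m(k+1)\exp(n^{1/4}-n^{1/3}/16)\le\exp(-n^{1/4}).$$

Suppose that none occurs. By (19) and induction on the rounds, the auxiliary run coincides with the run on $F$. If $\|\hat x\|>2$, the error exceeds $1$. Otherwise, the last term in (20) is at most $\delta\sqrt m$. Since $e^{-80k/(Q\Lambda)}\ge\sqrt\epsilon\ge10\epsilon$, we obtain
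$$\|\hat x-x^*\|\ge\frac{9\epsilon}8-\frac\epsilon{10}>\epsilon.$$
Averaging over the seed and then fixing a suitable orthonormal system proves the theorem. □

**Theorem 6.2** *Let $Q\ge2$. For every deterministic method that makes $k\le(n-4)/3$ queries, there is a smooth $F\in\mathcal F(\mu,\kappa)$ on $\mathbb R^n$ with $\|x^*\|\le1$ for which the output satisfies $\|\hat x-x^*\|>1/10$.*

*Proof* Choose $m\in\{2k,2k+2\}$ with $m\equiv2\pmod4$. Take $\Lambda\ge1$ so large that the exponential in (20) is at least $0.9$. Then take $\delta$ so small that $\xi\le0.1$.

Fix a unit vector $v_0$. After the $i$th query is made, choose a unit vector $v_i$ orthogonal to $v_0,\dots,v_{i-1}$ and to the first $i$ query points, and answer with $F^{[i]}$. After the output is announced, complete the orthonormal system with vectors orthogonal to all query points and to $\hat x$. Each choice is subject to at most $m+k+1\le3k+3<n$ linear constraints, so it is possible.

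By (19), all answers agree with the final operator $F$. The last term in (20) vanishes, so $\|\hat x-x^*\|\ge0.9/8-0.1/20>1/10$. □

*Remark 6.1* (i) In the range of Theorem 6.1, $\Gamma(n)$ has order $Q\ln n\ln(1/\epsilon)$. The number of rounds in Theorem 4.2(i) is therefore optimal up to an absolute constant, although only the first round uses parallel queries.

(ii) Take $n=\lfloor MR/\kappa\rfloor$ and rescale to $R=1$. The same theorem shows that the dimension-free bound in Theorem 4.2(iii) has the optimal order whenever this $n$, together with $Q$ and $\epsilon$, satisfies its hypotheses.

(iii) For fixed $Q\ge2$ and $\epsilon=1/10$, Theorem 4.2(ii) uses $O(n^{1/6}\ln^{2/3}n)$ queries. By Theorem 6.2, no deterministic method achieves $o(n)$, even with derivatives of all orders.

## 7 Conclusions

For strongly monotone inclusions in $\mathbb R^n$ with exact backward steps, one batch of values determines a kernel for which the iteration count depends on the forward operator only through $\kappa/\mu$. In the parameter range of Theorem 6.1, the optimal number of rounds is $\Theta(Q\ln n\ln(1/\epsilon))$. When Jacobians are available, randomization lowers the total number of queries by a power of the dimension, for fixed $Q\ge2$ and fixed $\epsilon\le1/10$.

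Some questions remain. We have not shown that the batch size $2n$ or the exponent $1/6$ is optimal for randomized methods. For fixed $Q\ge2$ and fixed $\epsilon\le1/100$, the randomized complexity with Jacobians lies between the orders $\ln n$ and $n^{1/6}\ln^{2/3}n$. We have also left aside the arithmetic cost of the backward step for general $B$, and the method has not been tested numerically.
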